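# Learning Almost All Regular Functions from Examples

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. Hidden Registers: An Example
3. Preliminaries
4. Learning Below the Threshold
5. Machines Above the Threshold
6. Machines at the Threshold
7. Conclusion
8. References

## Abstract

We ask whether a typical regular function can be learned efficiently from examples, under every distribution on its inputs. For Mealy machines with $a$ input letters and $b$ output letters, the answer changes at $a=b^2$. If $a<b^2$, a single polynomial-time algorithm learns almost all machines. If $a\ge b^2$, no constant fraction of the machines can be learned in polynomial time, assuming that sparse parity with low noise is hard. We also prove, without any assumption, that for $b^{k-1}<a<b^k$ learning typical machines is equivalent to learning worst-case branching programs of width $k$.

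## 1. Introduction

The subject of this paper is the learning of functions computed by finite-state machines. It takes up a question of [Natarajan 1987]: if a function is known only to be regular and to have a short encoding, can it be learned efficiently? That paper argues that it cannot, since finding a smallest consistent automaton is NP-hard. By [Kearns & Valiant 1994], larger hypotheses do not help either, under cryptographic assumptions. Both arguments use specially built machines. They leave open whether the difficulty belongs to a few regular functions or to most of them.

The known algorithms for typical automata need favourable inputs. [Trakhtenbrot & Barzdin 1973] use all short strings, and [Freund et al. 1997] use uniform random walks. For random acceptors, [Angluin & Chen 2015] use uniform strings with state information, and [Cheng 2026] uses uniform strings with a single label. In the other direction, [Angluin et al. 2010] embed parity functions in random acceptors, by means of a distribution that depends on the target. This rules out statistical query algorithms, but not efficient algorithms in general.

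We keep the requirement of [Natarajan 1987] that the learner succeed under every distribution, including those tailored to the target. We allow the hypothesis to be polynomially larger than the target. Let there be $a$ input letters and $b$ output letters.

Our first result is that almost all machines are learnable in polynomial time when $a<b^2$. This includes the case $a=b$ studied by Natarajan. In a typical machine, a suitable piece of the recent history leaves at most two possibilities for the state, and the remaining bit yields to linear algebra.

We then show that for $a>b^{k-1}$ a typical machine can conceal any branching program of width $k$. For $b^{k-1}<a<b^k$ the two learning problems are equivalent. In particular, when $a>b^2$, learning any constant fraction of the machines is as hard as learning all DNF formulas.

The case $a=b^2$ is the most delicate, because the natural embedding is no longer available. We embed a restricted kind of width-three program along walks so long that they intersect one another, and show that these programs are still hard to learn. This completes the dichotomy: under a sparse parity assumption, typical regular functions are learnable exactly when they emit more than half a bit for each bit they read.

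## 2. Hidden Registers: An Example

The following count is only motivation. Place $k$ tokens on distinct states of a random machine. On a given input letter they all produce the same output with probability $b^{1-k}$, so on average $a/b^{k-1}$ letters fail to tell them apart. If this number is below one, the tokens are soon distinguished, whatever the input. If it is above one, suitable inputs keep them indistinguishable indefinitely. The identity of the true token is then a hidden register with $k$ values.

A register with two values can only be flipped or reset. Three values allow much more. Let $f_1,f_2,f_3$ be the maps on $\{1,2,3\}$ that send $1\mapsto3$, $2\mapsto1$ and $3\mapsto2$ respectively, each fixing the other two values.

**Example:** Fix a secret string $K$. Read a string $z$ of the same length three times. During the $i$th reading, apply $f_i$ whenever a bit of $z$ differs from the corresponding bit of $K$. If $z=K$, nothing happens. If $z\ne K$, the effect is $f_1$, then $f_2$, then $f_3$, since each map is idempotent. This exchanges the values 1 and 2. Repeating the procedure computes any sum modulo 2 of tests $[z\ne K]$, although none of the three maps is a permutation. •

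## 3. Preliminaries

Fix an input alphabet $\Sigma$ of size $a\ge2$ and an output alphabet $\Gamma\supseteq\{0,1\}$ of size $b$. Constants may depend on $a$, $b$ and the width $k$ below. A *word* is a string over $\Sigma\times\Gamma$.

A *transition* is an edge between two of the states $1,\dots,d$, labelled by a letter of $\Sigma\times\Gamma$. A *partial machine* has at most one transition for each state and input letter. A *machine* has exactly one. Started in state 1, a machine computes a length preserving function from $\Sigma^*$ to $\Gamma^*$. A *random machine* is chosen uniformly from the $(db)^{ad}$ machines on $d$ states.

A *family* $F$ consists of a set $F_d$ of $d$-state machines for each $d$. Its *density* is the probability that a random machine lies in $F_d$. It is *dense* if its density is bounded away from zero for large $d$. It is *learnable* if there is a randomized algorithm that

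(a) receives $n,d,h$ and independent examples $(x,M(x))$, where $M\in F_d$ and $x$ is drawn from a distribution $P$ on $\Sigma^n$;

(b) runs in time polynomial in $n,d,h$;

(c) for every such $M$ and $P$, with probability at least $1-1/h$, returns a circuit $g$ with $P\{x:g(x)\ne M(x)\}\le1/h$.

A *program* of width $k$ and length $m$ consists of instructions $(c_i,\tau_i)$ for $1\le i\le m$, where $c_i\in\{0,1\}$ and $\tau_i:[k]\to[k]$, together with a map $\alpha:[k]\to\{0,1\}$. On input $z\in\{0,1\}^m$, a register starts at 1. For each $i$ in turn, $\tau_i$ is applied if $z_i=c_i$. The result is $\alpha$ of the final value. A program is *singular* if no $\tau_i$ is a permutation. Learnability of programs is defined as above, in time polynomial in $m$ and $h$.

Learning these programs is equivalent to learning the usual oblivious branching programs of width $k$. One repeats the input and uses identity maps for the unwanted bits, as in [Pitt & Warmuth 1990].

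## 4. Learning Below the Threshold

Throughout this section $k\ge2$ and $a<b^k$. Put
$$r=k+1,\qquad \theta=(a/b^k)^{1/r}<1,\qquad p=\lceil (r+1)\log_{1/\theta}d\rceil,\qquad L=4p+1 .$$

### 4.1 Ambiguous Words

A word is *ambiguous* for a machine if the walks that it labels, starting anywhere, end in more than $k$ different states. A word of length $L$ is *repetitive* if deleting $p$ letters from each end leaves a word with a period of at most $p$.

We show that ambiguous words are repetitive. The way of counting walks comes from the study of random regular graphs; see [Bordenave 2020].

**Lemma 1:** There is $c>0$ such that, with $\kappa=\lfloor c\log d\rfloor$, a random machine has the following property with probability $1-O(d^{-1/2})$. From any state to any state there are at most two walks of each length up to $\kappa$.

**Proof:** The probability that some set of $v\le4\kappa$ states spans more than $v$ transitions is at most
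$$\sum_{v\le4\kappa}\binom dv2^{av}(v/d)^{v+1}\le\sum_{v\le4\kappa}(e2^a)^v\,v/d .$$
This is $O(d^{-1/2})$ for small $c$. If there is no such set, any three of the walks in question form a connected graph with at most one undirected cycle. If that graph has a directed cycle, a walk in it is determined by its ends and its length. Otherwise its walks are simple paths, and at most two of these join a given pair of vertices. •

**Lemma 2:** With probability $1-O(d^{-1/2})$, every ambiguous word of length $L$ of a random machine is repetitive.

**Proof:** An ambiguous word labels $r$ walks with distinct ends. As the machine is deterministic, these walks occupy distinct states at every time. Their *shape* is the unlabelled directed multigraph that they cover, together with the $r$ walks in it. We need only consider shapes with the property of Lemma 1. Suppose a shape has $V$ vertices and $E$ edges.

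We first count shapes. Traverse the walks in order, and divide the newly met edges into maximal paths whose interior vertices are new. Each such path ends at a vertex already met, or at the end of a walk. At most $E-V+r$ paths are of the first kind, and at most $r$ are of the second. A path is described by its length and its two ends, so there are $(\log d)^{O(1+\max(0,E-V))}$ possible graphs.

Given the graph, a walk is described by its vertices at intervals of $\kappa$ steps and one further bit for each interval. Since $L/\kappa=O(1)$, the number of shapes is also $(\log d)^{O(1+\max(0,E-V))}$.

Next we count occurrences of one shape. Edges used at the same time have the same label. This divides the edges into classes of at least $r$ edges, so there are at most $(ab)^{E/r}$ labellings. The expected number of occurrences is therefore at most
$$d^V(ab)^{E/r}(db)^{-E}=d^{V-E}\theta^E .$$

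The shapes with $E>V$ contribute $(\log d)^{O(1)}/d$ in total. So do those with $p\le E\le V$, since $V-E\le r$ and $\theta^p\le d^{-r-1}$. We may thus assume that $E\le V$ and $E<p$.

Each walk now repeats a vertex, so every component contains a directed cycle. Since $E\le V$, no component has any other cycle. The first walk therefore enters a cycle of length less than $p$, goes around it, and possibly leaves. It takes fewer than $p$ steps off the cycle, so its word is repetitive. •

Call a machine *good* if it satisfies the conclusion of Lemma 2.

### 4.2 Contexts

The *history* at time $t$ is the word formed by the first $t$ inputs and outputs. Its *context* is the pair $(t,v)$, where $v$ is the shortest suffix that begins with a nonrepetitive word of length $L$. If there is no such suffix, $v$ is the whole history. This definition does not refer to the machine. The next context can be computed from the present context and the next letter.

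**Lemma 3:** The number $C$ of contexts with $t\le n$ is polynomial in $n$ and $d$. In a good machine, the histories with a given context lead to at most $k$ states.

**Proof:** Either $v$ is the whole history or it begins with a word that is not ambiguous. This proves the second claim.

For the first, suppose $|v|>L$ and delete the first letter of $v$. Every remaining factor of length $L$ is repetitive. Delete $p$ more letters from each end, obtaining $z$. Every factor of $z$ of length $2p+1$ has a period of at most $p$.

Let $s\le p$ be a period of $z_1\cdots z_{j-1}$, where $j>2p+1$, and let $s'\le p$ be a period of $z_{j-2p}\cdots z_j$. Then
$$z_j=z_{j-s'}=z_{j-s'-s}=z_{j-s}.$$
By induction $z$ has a period of at most $p$. Hence $v$ is determined by its length, this period, and at most $3p+1$ letters. It follows that $C\le(n+1)^2p(ab)^L$. •

### 4.3 Learnability

A *move* is a pair consisting of a context and a letter of $\Sigma\times\Gamma$. A *question* is a pair consisting of a context and an input letter. An example determines a sequence of moves $e_1,\dots,e_n$, which we precede by a fixed dummy move $e_0$.

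Take $k=2$. A question then has at most two possible outputs. Call it *split* if two occur in the sample, and name these outputs 0 and 1 arbitrarily. The algorithm below adapts the treatment of width-two programs as decision lists of parities in [Ergün et al. 1995; Bshouty et al. 1998].

**Algorithm 1**

```
Input: d and a sample S.
begin
  Let R contain e_0 and all moves occurring in S.
  repeat
    For each occurrence in S of a split question j, following
    the moves e_0,...,e_t, let u = e_s be the last of them in R.
    Assign to u the following equation over GF(2):
       X[u,e_(s+1)] + ... + X[u,e_t] + Y[u,j] = name of the output.
    If the equations assigned to some u are unsolvable,
    delete one such u from R and discard all equations.
  until nothing is deleted
  Return R and a solution X, Y.
end
```

**Theorem 1:** If $a<b^2$, a family of density $1-O(d^{-1/2})$ is learnable. Moreover, from any sample of length-$n$ examples of a machine in this family, one can compute in deterministic polynomial time a consistent machine whose number of states is polynomial in $n$ and $d$ alone.

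**Proof:** Take the good machines for $k=2$. Number the possible states of each context 0 and 1, so that the state is described by the context and a hidden bit $\sigma$. A move acts on $\sigma$ by a partial function, which we extend to a total one. Thus a move is either a *reset*, giving $\sigma$ a fixed value, or it adds a fixed bit $\varphi(e)$. The move $e_0$ is a reset. For a split question $j$, the name of the output is $\sigma+\psi(j)$ for some fixed bit $\psi(j)$.

We claim that no reset is deleted. Suppose $R$ contains all resets occurring in $S$, and let $u$ be a reset to the value $v$. No move following $u$ in one of its equations is a reset. These equations are therefore solved by $X[u,e]=\varphi(e)$ and $Y[u,j]=v+\psi(j)$. This proves the claim. In particular $e_0$ stays in $R$, and the algorithm ends after at most $abC$ deletions.

Construct a machine that stores the context, the last move $u$ in $R$, and the sum of $X[u,e]$ over the later moves $e$. On a split question $j$, it adds $Y[u,j]$ to this sum and emits the output with that name. On any other question it emits the output seen in $S$. Unspecified values are set to 0.

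This machine is consistent with $S$ and has at most $D=2C(abC+1)$ states. There are at most $(Db)^{aD}$ such machines. By the counting argument of [Blumer et al. 1987; Natarajan 1987], a sample of size $\lceil h(aD\ln(Db)+\ln h)\rceil$ suffices. •

**Theorem 2:** If $a<b^k$ and programs of width $k$ are learnable, then a family of density $1-O(d^{-1/2})$ is learnable.

**Proof:** Take the good machines, and number the states of each context by elements of $[k]$, giving the start state the number 1. Each move then acts by a map on $[k]$.

Fix a time $t<n$ and an output letter $y$. List all moves up to time $t$ in order of time, followed by all questions at time $t$. Encode a history and the next input letter by the indicator vector of the items that occur.

Whether the next output is $y$ is computed from this vector by a program of width $k$. Each move applies its map. Each question sends the values that yield $y$ to 2, and the others to 1.

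Learn these $nb$ programs with parameter $hnb$. Predict an output string from left to right, feeding back the letters already predicted. The result is correct whenever all $nb$ hypotheses are correct on the true history. •

## 5. Machines Above the Threshold

For the rest of the paper put
$$\varepsilon=1/1000,\qquad \ell=\lceil d^{\varepsilon/2}\rceil,\qquad N=d^{1/2+\varepsilon},$$
and consider programs of length $m\le d^{\varepsilon/10}$. Distances between distributions are in the $L_1$ norm.

### 5.1 Planting

A *script* consists of an input letter $x$ and words $w_0,\dots,w_m$ and $w_{i,0},w_{i,1}$ for $1\le i\le m$, with $|w_{i,0}|=|w_{i,1}|$. A machine *performs* a program $\Pi$ on the script if, for every $z$, the word
$$w_0\,w_{1,z_1}\,w_1\cdots w_{m,z_m}\,w_m\,(x,\Pi(z))\tag{1}$$
labels a walk from the start state.

**Lemma 4:** Suppose that each program $\Pi$ in some class has an associated random pair of a script and a $d$-state machine with the following properties, uniformly in $\Pi$ as $d\to\infty$.

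(a) The machine performs $\Pi$ on the script with probability $1-o(1)$.

(b) The distribution of the machine is within $o(1)$ of uniform.

(c) The distribution of the script is within $o(1)$ of one that can be sampled in time polynomial in $d$, given only $m$ and $d$.

If some dense family is learnable, then so is the class.

**Proof:** Let the family have density at least $\eta>0$. Take $d$ to be $m^{10/\varepsilon}$ plus a large constant, and sample a script as in (c). Turn each example $(z,\Pi(z))$ into the word (1), and run the learner for the family within its time bound.

With probability at least $\eta/2$ over the script, some member of the family performs $\Pi$ on it. The transformed examples are then examples of that member, and the last output letter of an accurate hypothesis predicts $\Pi$. Repeat $O(\log h)$ times with parameter $4h$, and select the best hypothesis on fresh examples. •

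We obtain such pairs by inserting pieces into a random machine, one at a time. Comparing a planted distribution with the uniform one through a second moment is a standard method; see [Achlioptas & Coja-Oghlan 2008].

Let $\mu_Z$ be the uniform distribution on machines containing a partial machine $Z$. A *piece* is a random set $\omega$ of new transitions extending $Z$. Its construction may fail, so its probabilities $P(\omega)$ sum to $1-\eta$ for some $\eta\ge0$. Its *error* is the distance from $\mu_Z$ to $\sum_\omega P(\omega)\mu_{Z\cup\omega}$. When pieces are added in succession, the final distance from uniform is at most the sum of their expected errors.

Put $G(\omega,\omega')=(db)^{|\omega\cap\omega'|}$ if $\omega\cup\omega'$ is a partial machine, and $G(\omega,\omega')=0$ otherwise.

**Lemma 5:** If $\sum_{\omega'}P(\omega')G(\omega,\omega')\le1+\chi$ for every outcome $\omega$, the error is at most $\sqrt{\chi+2\eta}$.

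**Proof:** The density with respect to $\mu_Z$ is $R(M)=\sum_{\omega\subseteq M}P(\omega)(db)^{|\omega|}$. Its mean is $1-\eta$, and its second moment is $\sum P(\omega)P(\omega')G(\omega,\omega')$. Thus $\mathbb E(R-1)^2\le\chi+2\eta$. •

A *bundle* with $r$ *rows* consists of $r$ walks labelled by the same word. A *position* of a bundle is its tuple of states at a given time. We use four kinds of short pieces. Their words are uniformly random unless stated otherwise. In the first three kinds, the new states are distinct and chosen uniformly outside $Z$.

- A *stem* is one row of $\ell$ steps from state 1, which must lie outside $Z$.
- A *free bundle* has $r$ rows, at most $d^\varepsilon$ steps, and only new states.
- A *bridge* has $r$ rows. They run from one of $\ell$ given sources to one of $\ell$ given targets, chosen uniformly and independently. Its length is a given function of these choices, between $\ell$ and $3\ell$. Its first input letter is uniform among those unused at the source.
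- A *read-out* is one step from a uniformly chosen source, on a uniformly chosen unused letter. Row $j$ emits $\alpha(j)$ and goes to an independent uniform state.

Here sources and targets are $r$-tuples of states of $Z$. A source has distinct states, at all of which $Z$ uses just one input letter, the same for each. A target may repeat a state. Different sources are disjoint, as are different targets.

**Lemma 6:** Let $Z$ touch at most $N$ states, and let $r$ be constant. Stems and read-outs have error $O(\ell^{-1/2})$. So do free bundles and bridges, provided $a>b^{r-1}$.

**Proof:** Revealing a random walk from state 1 does not change the distribution of the machine. The walk avoids $Z$ and itself except with probability $O(\ell N/d)$, and is then distributed as a stem.

Two read-outs interact only if they have the same source. The conditional mean of $G$ is then at most $b^r$, so $\chi\le b^r/\ell$.

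Now fix a bridge $\omega$ and the source and target of a second bridge $\omega'$. The set $\omega\cap\omega'$ splits into *segments*, each a maximal common subpath of a row of $\omega$ and a row of $\omega'$. Consider a specified nonempty set of segments, with $e$ edges and $v$ new states in all. It fixes $v$ states of $\omega'$ and at least $e/r$ letters of its word. Its contribution to the mean of $G$ is therefore at most
$$2(d-2N)^{-v}(ab)^{-e/r}(db)^e=O(d^{e-v}\vartheta^e),\qquad \vartheta=(b^{r-1}/a)^{1/r}<1 .$$

The quantity $d^{e-v}\vartheta^e$ is a product over the segments. There are three types.

- A segment touching neither source nor target has $v=e+1$. The factors of all possible such segments sum to $O(\ell^2/d)$.
- A segment touching exactly one of them has $v=e$. There are $O(1)$ of each length, so their factors sum to $O(1)$.
- A segment touching both is a whole row, with factor at most $d\vartheta^\ell=o(1)$.

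The last two types require the two bridges to have a common source or target, which has probability at most $2/\ell$. The empty set of segments contributes at most 1. Hence $\chi=O(1/\ell+\ell^2/d)$. For a free bundle only the first type occurs, and $\chi=O(d^{2\varepsilon-1})$. •

### 5.2 Learnability

**Theorem 3:** If $a>b^{k-1}$ and some dense family is learnable, then programs of width $k$ are learnable.

**Proof:** Plant a free bundle with $k$ rows and $(3m+2)\ell$ steps, called the *spine*. Divide its positions, apart from the last, into blocks $0,\dots,3m+1$ of size $\ell$.

For each instruction $i$, plant a bridge from block $3i-2$ to block $3i$ that takes row $j$ to row $\tau_i(j)$. Give it the same length as the part of the spine that it bypasses. Plant a stem, and a one-row bridge of length $\ell$ from the stem to row 1 of block 0. The stem is available except with probability at most $N/d$. Finally, plant a read-out in the last block and complete the machine uniformly.

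By Lemma 6, the total error is $O(m\ell^{-1/2})=o(1)$.

Let $w_{i,c_i}$ be the word of bridge $i$, and $w_{i,1-c_i}$ the word that it bypasses. Let the $w_i$ be the connecting words and $x$ the read-out letter. The machine performs $\Pi$ on this script, with the row number serving as the register.

The words $w_{i,0}$ and $w_{i,1}$ are uniform subject to having different first input letters. This condition is symmetric. The distribution of the script therefore does not depend on the $c_i$, the $\tau_i$ or $\alpha$, and Lemma 4 applies. •

**Corollary 1:** Let $k\ge2$ and $b^{k-1}<a<b^k$. The following are equivalent.

(a) Some dense family is learnable.

(b) Some family of density tending to one is learnable.

(c) Programs of width $k$ are learnable.

**Proof:** Combine Theorems 2 and 3. •

**Corollary 2:** Suppose some dense family is learnable. If $a>b^2$, DNF formulas are learnable in polynomial time. If $a>b^4$, so are all boolean formulas.

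**Proof:** A DNF formula can be evaluated term by term with three register values, meaning "term alive", "term failed" and "accepted". Formulas have branching programs of width five and polynomial length [Barrington 1989]. •

**Remarks:** The first conclusion contradicts the subexponential learning-with-errors assumption of [Vardi 2026]. The second would allow RSA to be inverted and Blum integers to be factored [Kearns & Valiant 1994].

## 6. Machines at the Threshold

Let $a=b^2$. Lemma 6 still supplies bridges with two rows, but not with three. We will instead let two of the three rows merge before a bridge begins. This restricts us to singular programs.

### 6.1 Singular Programs

We use a low-noise form of the sparse parity assumption, which goes back to [Alekhnovich 2003]; see also [Dao et al. 2023].

**Assumption SP:** For every $0<\delta<1$ there are an integer $r\ge3$ and $\gamma>0$ with the following property. Let $A$ be a $\lceil D^{1+\gamma}\rceil\times D$ matrix over GF(2) with independent uniform rows of weight $r$. Let $s$ be uniform, and let the entries of $e$ be 1 independently with probability $D^{-\delta}$. Given $A$, every polynomial-time algorithm has advantage $o(1)$ in distinguishing $As+e$ from a uniform vector.

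Sums of secret equality tests, and the recursion used next, come from work on pseudorandom correlations [Boyle et al. 2020; Braun et al. 2025].

**Lemma 7:** Under SP, singular programs of width three are not learnable.

**Proof:** Suppose a learner with $h=10$ runs in time $O(m^{c-1})$. Apply SP with $\delta=1-1/(4c)$. By discarding rows, we may assume $\gamma\le1/(4c)$.

Put $D_0=D$ and $D_j=\lceil D_{j-1}^{1+\gamma}\rceil$, stopping at the first $J$ with $D_J\ge D^c$. Then $J=O(1)$. Let $s_0$ be uniform and let $s_j=A_js_{j-1}+e_j$, with $A_j,e_j$ drawn as in SP in dimension $D_{j-1}$. By $J$ applications of SP, $s_J$ is indistinguishable from uniform, given the matrices.

Each $e_j$ has expected weight at most $2\sqrt D$. With probability $1-o(1)$, the vector $v=(s_0,e_1,\dots,e_J)$ therefore has at most $2D$ ones. Name its coordinates by strings of $O(\log D)$ bits. Let $K_1,\dots,K_{2D}$ be the names of its ones, padded with an unused name.

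Each bit of $s_J$ is the sum of a constant number of coordinates of $v$. Their names $z_1,\dots,z_t$ can be computed from the matrices. The bit equals
$$\sum_{i\le t}\sum_{j\le2D}[z_i\ne K_j]\pmod2 .$$
By the example of Section 2, this is a singular program of width three and length $m=O(D\log D)$. Its input consists of copies of the $z_i$.

Run the learner on uniformly chosen bits of the given vector, and accept if its hypothesis predicts three quarters of all the bits. This accepts $s_J$ with probability at least $0.9-o(1)$. The learner sees only $o(D_J)$ bits, so it accepts a uniform vector with probability $o(1)$. This is a contradiction. •

### 6.2 Long Bundles

Two given rows merge at a given step with probability $1/d$. To conceal a merge we need more than $d$ choices for its location. We obtain them from two lengths, each of roughly $\sqrt d$ steps. Walks of this size meet one another, and our construction must allow them to do so. Put
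$$W=\lceil d^{1/2+\varepsilon/2}\rceil,\qquad g=\lceil\log^2d\rceil,\qquad \lambda=\lceil3\varepsilon\log_ad\rceil .$$

To *grow* a bundle by one step, choose a uniform input letter. A row that already has a transition on this letter follows it. Each other row receives a new transition to an independent uniform state. The new transitions carry the output of the followed transition if there is one, and a common uniform output otherwise. The construction fails if two rows follow existing transitions at once, or occupy the same state.

Grow a *spine* of $(2m+1)W$ steps from three uniform states, and divide it into blocks $0,\dots,2m$ of size $W$. For each instruction $i$ of a singular program, grow a *tooth* as follows.

1. Choose a uniform position in block $2i-1$, called the *fork*. Grow three rows from it, with the first input letter chosen among those that the spine does not use there.
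2. Before each step, toss a coin with success probability $d^{-1/2}$. At the first success, the step is the *merge*: two rows identified by $\tau_i$ receive the same random next state and become one row. The construction fails if this step meets an existing transition. Let $s_i$ be the number of earlier steps.
3. Grow the two remaining rows for $\ell$ more steps.

The positions form a tree, in which we measure distances. A *slot* is one row at one position. The following positions are *protected*: the first and last $\ell+1$ on the spine, the forks, and those on either branch between $s_i$ and $s_i+3\ell$ steps beyond fork $i$.

An *overlap* is a pair of row intervals that carry the same states and transitions. The intervals may consist of single slots. The construction is *clean* if it has not failed and the following hold.

(C1) $1\le s_i\le g\sqrt d$ for every $i$.

(C2) Different slots hold different states, apart from at most $d^{3\varepsilon}$ overlaps of at most $\lambda$ steps each. All the intervals involved are at distance more than $g$ from one another and from the protected positions.

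(C3) No input string of length $\lfloor g/20\rfloor$ is read along the tree from two different starting positions.

A clean construction has fewer than $N/2$ slots for large $d$. It was also clean after each of its pieces.

**Lemma 8:** The construction is clean with probability $1-O(d^{-\varepsilon})$.

**Proof:** Condition (C1) fails with probability $O(m/\sqrt d)$. Fix the forks and the $s_i$. By revealing letters in order of depth, (C3) fails with probability at most $O(N^2)(a-1)^{-\lfloor g/20\rfloor}$.

A *collision* is a pair consisting of a slot whose randomly chosen state has already appeared, and the first slot that held that state. A specified collision has probability at most $1/d$, and two have probability at most $1/d^2$. The expected number of collisions is at most $N^2/d=d^{2\varepsilon}$, so it exceeds $d^{3\varepsilon}$ with probability at most $d^{-\varepsilon}$.

The probability that a collision has its slots within $3g$ of each other, or one slot within $3g$ of a protected position, is $O(Nm\ell/d)$. The probability that slots of two collisions lie within $3g$ of each other is $O(N^3g/d^2)$.

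In the absence of these events, a colliding row follows the older row for as long as their input letters agree, and then leaves on a new transition. Some such stretch exceeds $\lambda$ steps with probability at most $d^{2\varepsilon}a^{-\lambda}\le d^{-\varepsilon}$. Otherwise the construction does not fail, and (C2) holds. •

From now on, an unclean outcome counts as a failure.

**Lemma 9:** Let $Z$ be a clean construction up to some point, and let $\omega$ be a clean outcome of the next piece, either the spine or a tooth. Then
$$\sum_{\omega'}P(\omega')G(\omega,\omega')\le1+O(gd^{-\varepsilon/2}).$$

**Proof:** *Weights.* Grow $\omega'$ while treating the transitions of $\omega$ as already present. Call a row *guided* in a step if its transition lies in $Z$, in $\omega$, or earlier in $\omega'$. Guided rows follow their transitions and determine the output. An unguided row that is to merge with a guided row goes to the same state.

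Give a step with $j\ge1$ guided rows the *gain* $b^{j-1}$, and any other step the gain 1. Multiply the gain by $d$ at a *guided merge*, in which both merging rows are guided. The *weight* of a sequence of steps is its probability times the product of its gains. We count only sequences that extend to a clean $\omega'$ compatible with $\omega$.

The required sum is the total weight. Indeed, each transition newly shared with $\omega$ contributes $db$ to $G$. The factor $d$ cancels the random choice of its next state, except that a merge has only one such choice for two transitions. One factor $b$ cancels the choice of output, unless the output was already fixed by a transition of $Z$ or of $\omega'$. A clean step has at most one transition of that kind.

*Guided walks.* By cleanliness, all in-degrees and out-degrees in $Z\cup\omega$ are at most two. Call a state *special* if one of its degrees is two. A walk of at most $g$ steps meets special states at most twice. At any position other than a fork, at most one state has an outgoing transition besides that of its own row. The same facts hold for $Z\cup\omega'$.

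Suppose a row is guided throughout a window of at most $g$ steps. By (C2), it uses transitions of $\omega$ except in one interval of at most $\lambda$ steps. In that interval it uses transitions of $Z\cup\omega'$ created before the window. The number of such walks of a given length from a given state, or to a given state, is thus at most
$$B=16g^22^\lambda\le d^{2\varepsilon}.$$

An unguided row *lands* if its random next state has already appeared in $Z$, $\omega$ or $\omega'$. This has probability at most $2N/d$. A row is *active* if its last step was guided or was a landing. After the first step, only active rows can be guided. A step is *quiet* if it is not the merge, all active rows are guided, and no row lands.

With one or two active rows, a quiet step on a given letter has weight at most $b/a\le1/2$. Quiet runs of length $t$ then have total weight at most $B^{\lceil t/g\rceil}2^{-t}$. All such runs together have weight $O(B)$, and those of length at least $g-1$ have weight $O(B^22^{-g})$.

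With three active rows, a quiet step on a given letter has weight at most $b^2/a=1$. We claim that after $g$ such steps the three rows occupy one position of $\omega$, and that they follow $\omega$ for the rest of the run.

To see this, remove the exceptional interval from the first $g$ steps, and cut wherever a row meets a special state. There are at most twelve cuts, so some remaining stretch has at least $g/20$ steps. In it, each row follows a single row of $\omega$. By (C3), all three start from the same position. From then on, a different letter would force two rows to use earlier transitions of $\omega'$ at once, contrary to (C2). This proves the claim.

Now suppose that a landing produces three active rows, and fix the other two states. We count the pairs consisting of a landing state and the quiet run after it. At most $2NgB$ pairs have a run shorter than $g$. For longer runs there are at most $B$ choices for the first $g$ letters. These determine the position of $\omega$ reached, and so leave at most $B$ landing states and $N$ lengths. The landing and its run therefore have total weight $O(B^2N/d)$.

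*Stages.* Condition on any history, and on a letter and coin toss for which $i\le1$ rows are guided in the next step. A *stage* lasts from this step until no row is active, or until the piece ends.

A stage with $t\ge1$ landings has at most $2t+3$ steps that are first or not quiet, since each of these is the first step, a landing, the loss of an active row, or the merge. Every quiet run with three active rows directly follows a landing. The preceding bounds hold conditionally on any history, so they may be multiplied. Stages with $t$ landings and no guided merge have total weight at most
$$O(B)^{2t+3}\,O(B^2N/d)^t\le\rho^t,\qquad\text{where }\rho=d^{-1/2+20\varepsilon}.$$
A guided merge multiplies this bound by $d^{-1/2}\cdot d=\sqrt d$.

If $t+i\le1$, all gains are 1, so these stages have total weight at most 1.

If $t+i=2$ and there is a guided merge, the last landing is followed by a single quiet run and then the merge. Runs of length at least $g-1$ are negligible. For shorter runs, the landing state has a guided walk of at most $g$ steps to a state of in-degree two in $\omega$. There are at most $(d^{3\varepsilon}+1)gB\le d^{6\varepsilon}$ such landing states, in place of $2N$. These stages therefore have weight $O(d^{5\varepsilon}\rho^t)$.

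Summing over $t$, the total weight of a stage is at most $1+O(\sqrt d\,\rho^{3-i})$. Every later stage has $i=0$, and there are at most $N$ stages. We conclude:

(∗) From any step with at most one guided row, the total weight of the rest of the piece is at most $1+O(d^{-1/3})$.

*The start.* For the spine, choosing the three initial states acts as an unguided step, and (∗) proves the lemma. For a tooth whose fork differs from that of $\omega$, at most one row is guided in the first step, so (∗) applies again.

The forks coincide with probability $1/W$. In that case, classify $\omega'$ by the first step at which its input letter or coin toss differs from that of $\omega$. A difference in the toss alone gives weight zero. After a difference in the letter, at most one row is guided and (∗) applies.

Copying $\omega$ has weight at most 2 in the first step, 1 in each further step before the merge, $\sqrt d$ at the merge, and $1/b$ in each step after it. The sum over all places of first difference, including no difference, is $O(g\sqrt d)$. This case therefore contributes $O(g\sqrt d/W)=O(gd^{-\varepsilon/2})$. •

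### 6.3 Learnability

**Theorem 4:** If $a=b^2$ and some dense family is learnable, then singular programs of width three are learnable.

**Proof:** Plant the spine and the teeth. For each $i$, plant a bridge with two rows. Its sources are the positions on the tooth from $s_i+1$ to $s_i+\ell$ steps beyond the fork. Its targets are on the spine, from $s_i+2\ell+1$ to $s_i+3\ell$ steps beyond the fork, in the rows prescribed by $\tau_i$. Choose its length so that the two routes from the fork to the target are equally long.

As in Theorem 3, add a stem, a bridge from the stem to row 1 at the beginning of the spine, and a read-out at the end. All these attachments to the tree are at protected positions, so Lemma 6 applies. Complete the machine uniformly.

Let $w_{i,c_i}$ be the word of the route through tooth $i$, and $w_{i,1-c_i}$ the word of the spine between the same positions. The machine performs $\Pi$ on the resulting script. By Lemmas 5, 6, 8 and 9 and the concavity of the square root, the total error is $O(m\sqrt g\,d^{-\varepsilon/4})=o(1)$.

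It remains to verify (c) of Lemma 4. Fix the forks, the $s_i$, the words on the tree, and a list of overlaps satisfying (C1) and (C2). Suppose that paired intervals carry the same word and are followed by different input letters; otherwise the probability is zero. Let there be $S$ slots and $V$ distinct states, and let the overlaps have total length $e$, each pair counted once.

Given the forks and the $s_i$, the probability of these data is the probability of the words under uniform choice, subject to different input letters at each fork, multiplied by
$$b^e\;\frac{d(d-1)\cdots(d-V+1)}{d^{\,S-e}} .$$
This is because exactly $e$ steps copy an output and a state instead of choosing them.

The expression does not depend on which rows merge, or on the letters in the protected stretches. It is unchanged if we exchange the first $s_i$ steps of the two branches at fork $i$, carrying the overlaps along. That exchange preserves (C2), since both ends of both stretches are protected. The remaining letters of the two routes are independent and uniform.

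On the event that (C1) and (C2) hold, the distribution of the script is therefore independent of the $\tau_i$ and $\alpha$, and invariant under exchanging $w_{i,0}$ with $w_{i,1}$. Hence it is the same for all programs, up to the $o(1)$ probability of failure. We can sample it by running the construction for any one fixed singular program. Lemma 4 now applies. •

Our main result follows.

**Theorem 5:** Under SP, the following are equivalent for all $a,b\ge2$.

(a) $a<b^2$.

(b) Some family of density tending to one is learnable.

(c) Some dense family is learnable.

**Proof:** Theorem 1 shows, without SP, that (a) implies (b). Clearly (b) implies (c). Suppose (c) holds and $a\ge b^2$. Then singular programs of width three are learnable, by Theorem 3 if $a>b^2$ and by Theorem 4 if $a=b^2$. This contradicts Lemma 7. •

## 7. Conclusion

We have studied when a typical regular function can be learned under all distributions. Over a common input and output alphabet, the hard functions are a vanishing minority, and one polynomial-time algorithm learns the rest. This remains true while $a<b^2$. From $a=b^2$ onward, no dense family is learnable under SP. Some assumption is needed for this half, since every family is learnable if P = NP. Between consecutive powers of $b$, the problem is exactly as hard as learning branching programs of the corresponding width.

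Our learner returns a machine with polynomially many states, and the degree of the polynomial depends on the alphabets. We have not decided whether $d$ states can be achieved for typical targets. Nor do we know a worst-case problem exactly equivalent to the case $a=b^2$.
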